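# Multiple global minima and convexity of integral functionals: an exact alternative below the critical growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J(u)=\int_\Omega\varphi(x,u,\nabla u)dx$, where $\Omega\subset\mathbf R^n$, $\varphi$ has $p$-growth in the gradient, and its oscillation with respect to $u$ has $q$-growth in the gradient. Assume $q<1$ and, if $n\ge2$, $p+q<4$. We prove that the convexity of $J$ is equivalent to a Hardy-type inequality, and also to a representation by a jointly convex integrand plus a term $\int u^2d\mu$, with $\mu\geq0$. For coercive $\varphi$, convex in the gradient, and strictly monotone $\psi$, we then decide exactly when every dense convex set of weights contains some $\alpha$ such that $J(u)+\int_\Omega\alpha\psi(u)dx$ has a disconnected set of global minima. For $n\ge 2$, the range of exponents is optimal. We also find the exact range in which the Hardy-type criterion holds for vector-valued maps.

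**Keywords:** minimax theorem; global minimum; multiplicity; integral functional; convexity; null Lagrangian; Neumann problem.

**Mathematics Subject Classification (2020):** 49J45; 49J35; 26B25; 35J92.

## 1. Statements of the main results

Throughout, $\Omega\subset\mathbf R^n$ is a bounded domain with smooth boundary and $p>1$. Given an integrand $\varphi$, a continuous strictly monotone function $\psi:\mathbf R\to\mathbf R$ and $\alpha\in L^\infty(\Omega)$, put
$$J(u)=\int_\Omega\varphi(x,u(x),\nabla u(x))dx\ ,\qquad J_\alpha(u)=J(u)+\int_\Omega\alpha(x)\psi(u(x))dx\ ,$$
with $J_\alpha=+\infty$ where $J=+\infty$.

Under coercivity and convexity in the gradient, Ricceri ([13], Theorem 1.2) proved that every dense convex set of weights contains some $\alpha$ for which $J_\alpha$ has two global minima, provided that $\xi\to\int_\Omega\varphi(x,\xi,0)dx$ is not quasi-convex. This hypothesis tests $J$ on the constants only. Our aim is to find, on the whole of $W^{1,p}(\Omega)$, a condition which is also necessary.

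It is known that non-convexity produces multiple minima ([14], [18]). The difficulty is to tell from $\varphi$ whether $J$ is convex, since joint convexity of $\varphi$ is not necessary. For quadratic integrands, the answer comes from Jacobi's theory and its multidimensional form ([1]). Dacorogna ([5]) studied the case $n=1$ and settled it for the integrands $a(u)u'^{2k}$ and $g(u)+h(u')$; see also [7]. For vector-valued maps, convex functionals with non-convex integrands are studied in [4]. We know of no earlier criterion for general non-quadratic integrands when $n\geq2$.

For $m\ge1$ and $q\ge0$, we denote by $\mathcal L_m(p,q)$ the class of all Carathéodory functions $\varphi:\Omega\times\mathbf R^m\times\mathbf R^{m\times n}\to\mathbf R$ with the following property: there are $c,d>0$ and, for each $R>0$, a constant $M$ such that
$$c|\eta|^p-d\le\varphi(x,\xi,\eta)\le M(1+|\eta|^p)\ ,\qquad|\varphi(x,\xi,\eta)-\varphi(x,0,\eta)|\le M(1+|\eta|^q)$$
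whenever $|\xi|\le R$. Integrands of the form $H(x,\eta)+F(x,\xi)$ correspond to $q=0$. We put
$$h_\varphi(x,s,\zeta)=\inf_{t>0,\ \xi,\ \eta}\frac{\varphi(x,\xi+ts,\eta+t\zeta)+\varphi(x,\xi-ts,\eta-t\zeta)-2\varphi(x,\xi,\eta)}{t^2}\ .$$
This function is even, $2$-homogeneous and upper semicontinuous in $(s,\zeta)$, and $-\infty\le h_\varphi\le C(|s|^2+|\zeta|^2)$. If $\varphi$ is $C^2$ in $(\xi,\eta)$, then $h_\varphi$ is the infimum over $(\xi,\eta)$ of the Hessian form $\varphi''(x,\xi,\eta)[s,\zeta]$. We consider the inequality
$$\int_\Omega h_\varphi(x,w(x),\nabla w(x))dx\ge0\quad\text{for every Lipschitzian }w:\Omega\to\mathbf R^m.\tag{H}$$

THEOREM 1.1. - *Let $\varphi\in\mathcal L_1(p,q)$. Assume that*
$$q<1\quad\text{and either}\quad n=1\quad\text{or}\quad p+q<4\ .\tag{1.1}$$
*Then, the following assertions are equivalent:*

*(a) $J$ is convex on $W^{1,p}(\Omega)$;*

*(b) the inequality (H) holds;*

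*(c) there are $a\in L^1(\Omega)$, $b\in L^2(\Omega,\mathbf R^n)$ and a finite Borel measure $\mu\geq0$ on $\overline\Omega$ such that the function*
$$\tilde\varphi(x,\xi,\eta)=\varphi(x,\xi,\eta)+2\xi\, b(x)\cdot\eta+a(x)\xi^2$$
*is convex in $(\xi,\eta)$ for a.e. $x$ and, for every Lipschitzian $u$, one has*
$$J(u)=\int_\Omega\tilde\varphi(x,u,\nabla u)dx+\int_{\overline\Omega}u^2d\mu\ .$$

THEOREM 1.2. - *Let $\varphi\in\mathcal L_1(p,q)$ be convex in $\eta$ and let $\psi$ be continuous and strictly monotone. Assume (1.1) and*
$$\lim_{|\xi|\to+\infty}\frac{\inf_{(x,\eta)}\varphi(x,\xi,\eta)}{|\psi(\xi)|+1}=+\infty\ .\tag{1.2}$$
*Then, exactly one of the following assertions holds:*

*(A) every convex and weakly\* dense set $Y\subseteq L^\infty(\Omega)$ contains some $\alpha$ for which the set of all global minima of $J_\alpha$ in $W^{1,p}(\Omega)$ is disconnected;*

*(B) $\psi$ is affine and (H) holds.*

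*In case (B), the set of all global minima of $J_\alpha$ is convex for every $\alpha\in L^\infty(\Omega)$.*

The sets $Y$ in (A) include the norm dense convex sets and $C_0^\infty(\Omega)$, which are those considered in [13]. The restriction (1.1) cannot be weakened when $n\ge2$.

THEOREM 1.3. - *Let $n\ge2$ and assume that either $q\ge1$ or $p+q\ge4$. Then, there is a smooth $\varphi\in\mathcal L_1(p,q)$, independent of $x$, even and convex in $\eta$, and satisfying (1.2) with $\psi(\xi)=\xi$, such that:*

*(i) $J$ is strictly convex on its domain, but $\varphi$ is not convex and (H) fails, so that neither (A) nor (B) holds;*

*(ii) $J$ cannot be written on $C^1(\overline\Omega)$ as $\int_{\overline\Omega}\tilde\varphi(x,u,\nabla u)d\sigma$, with $\sigma\geq0$ a finite Borel measure and $\tilde\varphi$ convex in $(\xi,\eta)$ and $\sigma$-integrable in $x$.*

For vector-valued maps, a second critical exponent appears. Consider the condition
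$$q<1\ \text{ and one of the following holds: }\ n=1;\quad p<3;\quad p+q<4\text{ and }(m=1\text{ or }n=2).\tag{1.3}$$
For $m=1$, it reduces to (1.1).

THEOREM 1.4. - *Let $m\geq1$. The convexity of $J$ on the Lipschitzian maps is equivalent to (H) for every $\varphi\in\mathcal L_m(p,q)$ if and only if (1.3) holds.*

## 2. Tools for proving the main results

Quoted results are labelled with letters. We write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$.

THEOREM 2.A ([9], Theorem 2). - *Let $S$ be a non-empty compact convex subset of a finite-dimensional space, $K$ a compact metric space, $r:K\to S$ a continuous function and $T:S\to2^K$ an upper semicontinuous multifunction with non-empty, compact and contractible values. Then, $s\in r(T(s))$ for some $s\in S$.*

THEOREM 2.B ([2], Theorem 6.2.7). - *Let $X$ be a convex subset of a Hausdorff topological vector space, $P$ a convex set and $\Lambda:X\times P\to\mathbf R$ a function which is convex, lower semicontinuous and inf-compact in $X$, and concave in $P$. Then, there is $\hat x\in X$ such that $\sup_P\Lambda(\hat x,\cdot)=\sup_P\inf_X\Lambda$.*

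PROPOSITION 2.A ([13], Proposition 2.1). - *If $\varphi\in\mathcal L_1(p,q)$ satisfies (1.2), the sublevel sets of $J$ are bounded in $W^{1,p}(\Omega)$.*

We call $f:\Omega\times\mathbf R^k\times\mathbf R^{k\times n}\to[-\infty,+\infty[$ *admissible* if it has two properties:

- it is the infimum of a sequence of Carathéodory functions, each bounded on bounded sets;
- $\int_\Omega f(x,v,\nabla v)dx\ge0$ for every Lipschitzian $v:\Omega\to\mathbf R^k$.

The next fact is a version of the standard lamination argument ([6], [10]).

PROPOSITION 2.1. - *If $f$ is admissible, so is its rank-one convex envelope $g$ with respect to the last variable. Each function $g(x,y,\cdot)$ is either identically $-\infty$, or finite and continuous.*

PROOF. For $t\in]0,1[$ and $\operatorname{rank}B\le1$, put
$$R_{t,B}f(x,y,A)=tf(x,y,A+(1-t)B)+(1-t)f(x,y,A-tB)\ ,$$
and let $Rf=\inf_{t,B}R_{t,B}f$. The iterates $R^jf$ decrease to $g$. By monotone convergence, it is enough to show that $Rf$ is admissible.

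Let $f_j$ be Carathéodory functions, bounded on bounded sets and decreasing to $f$. Let $(t_i,B_i)$ be a dense sequence of parameters, with $B_i=a_i\otimes\nu_i$ and $\nu_i\neq0$. The functions $F_j=\min_{i\le j}R_{t_i,B_i}f_j$ decrease to $Rf$.

Fix $j$ and a Lipschitzian $v$. Split $\Omega$ into measurable sets $E_i$ on which the index $i$ attains the minimum defining $F_j(x,v,\nabla v)$. Choose compact sets $C_i\subseteq E_i$ and functions $\theta_i\in C_0^\infty(\Omega,[0,1])$, with disjoint supports and equal to $1$ on $C_i$. Let $Z_i$ be $1$-periodic and Lipschitzian, with slope $1-t_i$ on $]0,t_i[$ and $-t_i$ on $]t_i,1[$. Test the inequality $\int f_j\ge0$ with
$$v(x)+\frac1N\sum_{i\leq j}\theta_i(x)Z_i(N\nu_i\cdot x)a_i$$
and let $N\to\infty$. By the Riemann–Lebesgue lemma, we get
$$\int_\Omega F_j(x,v,\nabla v)dx\ge-C\,|\Omega\setminus\textstyle\bigcup_iC_i|\ ,$$
with $C$ independent of the $C_i$ and $\theta_i$. So, the integral is non-negative, and we let $j\to\infty$.

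Finally, the value $-\infty$ propagates along rank-one lines, and finite separately convex functions are continuous. △

The following Liouville-type theorem is the source of the critical exponents.

PROPOSITION 2.2. - *Assume (1.3). Let $g(\eta,\zeta)$ be a real-valued rank-one convex function of the $2m\times n$ matrix with blocks $\eta,\zeta\in\mathbf R^{m\times n}$. Assume that, for $\zeta$ in any bounded set,*
$$g(\eta,\zeta)\le C\left(\langle\eta\rangle^q+\langle\eta\rangle^{p-2}|\zeta|^2\right)\ .$$
*Then, $g$ does not depend on $\eta$.*

PROOF. A convex function on $\mathbf R$ with a sublinear upper bound is constant. Hence, $g(\cdot,0)$ is constant and, if $p<3$, so is every $g(\cdot,\zeta)$. Assume from now on that $p\ge3$. We will use the following rule:

$(*)$ if $a'\ne0$ and $g(\cdot,\zeta-a'\otimes\nu)$ is constant, then $g(\eta+a\otimes\nu,\zeta)=g(\eta,\zeta)$ for all $\eta$ and all $a\in\mathbf R^m$.

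Indeed, the function $(t,t')\to g(\eta+ta\otimes\nu,\zeta-t'a'\otimes\nu)$ is convex on $\mathbf R^2$ and constant on the line $t'=1$. So, it is constant on every parallel line. This rule settles the case $n=1$.

Now, let $p+q<4$ and fix $\gamma$ with $q<\gamma<\min\{1,4-p\}$. Let $\zeta=a'\otimes\nu\ne0$ and fix $\eta$, $a\in\mathbf R^m$, $e\in\mathbf R^n$. For $R>1$, put
$$\theta=R^{-\gamma},\qquad\eta_R=\eta+a\otimes(e+R\nu),\qquad\nu_1=\frac{e+R\nu}{(1-\theta)R},\qquad\nu_2=-\frac e{\theta R}\ .$$
Then, $\nu=(1-\theta)\nu_1+\theta\nu_2$, while $\nu_1\to\nu$ and $\nu_2\to0$ as $R\to+\infty$. Using $(*)$, rank-one convexity, and $(*)$ again, we obtain
$$\begin{aligned}g(\eta+a\otimes e,\zeta)=g(\eta_R,\zeta)&\le(1-\theta)g(\eta_R,a'\otimes\nu_1)+\theta g(\eta_R,a'\otimes\nu_2)\\&\le(1-\theta)g(\eta,a'\otimes\nu_1)+C\left(R^{q-\gamma}+R^{p-4+\gamma}\right).\end{aligned}$$
In the limit, $g(\eta+a\otimes e,\zeta)\le g(\eta,\zeta)$. Since $\eta,a,e$ are arbitrary, $g(\cdot,\zeta)$ is constant whenever $\operatorname{rank}\zeta\le1$. This settles the case $m=1$.

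If $n=2$ and $\operatorname{rank}\zeta=2$, then, for every unit vector $\nu$, we have $\zeta\nu\neq0$ and $\operatorname{rank}(\zeta-\zeta\nu\otimes\nu)\leq 1$. The conclusion follows from $(*)$. △

PROPOSITION 2.3. - *Assume (1.3) and let $\varphi\in\mathcal L_m(p,q)$. If $J$ is convex on the Lipschitzian maps, then (H) holds.*

PROOF. Let $\omega_\epsilon$ be a standard mollifier on $\mathbf R^m\times\mathbf R^{m\times n}$ and put
$$\varphi_\epsilon(x,\xi,\eta)=\int\varphi(x,\xi+y+Bx,\eta+B)\,\omega_\epsilon(y,B)\,dy\,dB\ .$$
The functional of $\varphi_\epsilon$ is an average of translates of $J$ by affine maps. So, it is convex on the Lipschitzian maps. Moreover, $\varphi_\epsilon$ is smooth in $(\xi,\eta)$ and, for fixed $\epsilon$ and bounded $\xi$,
$$|\varphi_\epsilon|\le C\langle\eta\rangle^p,\qquad|D_\xi\varphi_\epsilon|+|D_\xi^2\varphi_\epsilon|\le C\langle\eta\rangle^q\ .\tag{2.1}$$
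The second estimate holds because the contribution of $\varphi(x,0,\cdot)$ to $\varphi_\epsilon$ does not depend on $\xi$.

By convexity, the second variation
$$f(x,(\xi,s),(\eta,\zeta))=\varphi_\epsilon''(x,\xi,\eta)[s,\zeta]$$
is admissible, with $k=2m$. Let $g$ be its rank-one convex envelope, and fix $(x,\xi,s)$ for which $g$ is finite.

Let $\chi$ be a probability density on $\mathbf R^{m\times n}$ which is a product of even functions in $C_0^\infty(]-1,1[)$. Put $r=\langle\eta\rangle$. We apply Jensen's inequality to each entry of $\eta$, integrate by parts the derivatives in $\eta$, and use (2.1). This gives
$$g(\eta,\zeta)\le\int f(\eta+r\eta',\zeta)\chi(\eta')d\eta'\le C\left(r^q|s|^2+r^{q-1}|s||\zeta|+r^{p-2}|\zeta|^2\right).$$
By Proposition 2.2, $g$ does not depend on $\eta$. This is also true where $g\equiv-\infty$. Since $g\le f$ and $g$ is admissible, we have
$$\int_\Omega\varphi_\epsilon''(x,u(x),\eta(x))[w,\nabla w]\,dx\ge0$$
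for all Lipschitzian $u,w$ and *every* bounded measurable matrix field $\eta$. By dominated convergence, $u$ too may be any bounded measurable map.

For each $y$, we have
$$\frac{\varphi_\epsilon(x,z+ty)+\varphi_\epsilon(x,z-ty)-2\varphi_\epsilon(x,z)}{t^2}=\int_{-1}^1(1-|\tau|)\varphi_\epsilon''(x,z+\tau ty)[y]\,d\tau\ .$$
Take $y=(w,\nabla w)$ and let $t>0$ and $z$ be simple functions of $x$. Then, the left-hand side has non-negative integral over $\Omega$. Letting $\epsilon\to0$, the same is true for $\varphi$. So, it is true for the pointwise minimum over any finite set of pairs $(t,z)$. Exhausting a countable dense set of pairs, we get (H) by monotone convergence. △

The next two results will be used for Theorem 1.2. The use of Theorem 2.A to find saddle points goes back to Debreu ([8]), and the lattice property of minima to Topkis ([17]).

PROPOSITION 2.4. - *Let $\varphi\in\mathcal L_1(p,q)$ be convex in $\eta$ and satisfy (1.2). Assume that (A) fails. Then, whenever $J(u_0),J(u_1)<+\infty$ and $t\in]0,1[$, the function $u_t=\psi^{-1}((1-t)\psi(u_0)+t\psi(u_1))$ lies in $W^{1,p}(\Omega)$ and*
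$$J(u_t)\le(1-t)J(u_0)+tJ(u_1)\ .\tag{2.2}$$

PROOF. We may assume that $\psi$ is increasing. Endow $X=\{J<+\infty\}$ with the distance $\|\psi(u)-\psi(u')\|_{L^1}$. The functional $J$ is sequentially weakly lower semicontinuous ([6]). By (1.2), the functions $\psi(u)$ are equi-integrable on each sublevel set of $J$. So, by Proposition 2.A, these sets are compact in $X$, and on them convergence in $W^{1,p}(\Omega)$ implies convergence in $X$. Moreover, $J_\alpha\ge J/2-C$, uniformly for bounded $\alpha$. Hence, the set $M(\alpha)$ of all global minima of $J_\alpha$ is non-empty and compact in $X$.

Since (A) fails, there is a convex and weakly\* dense set $Y$ such that $M(\alpha)$ is connected for all $\alpha\in Y$. We show that these sets are contractible.

The identity $J_\alpha(u\vee u')+J_\alpha(u\wedge u')=J_\alpha(u)+J_\alpha(u')$ shows that $M(\alpha)$ is a lattice. Put $\ell(u)=\int_\Omega\psi(u)dx$. The minimum and the maximum point of $\ell$ on $M(\alpha)$ are its least element $u_-$ and its greatest element $u_+$.

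If $u'\le u''$ lie in $M(\alpha)$, the image of $M(\alpha)$ under $u\to(u\vee u')\wedge u''$ is connected. So, $M(\alpha)$ contains a point between $u'$ and $u''$ at which $\ell=(\ell(u')+\ell(u''))/2$. Repeated bisection and compactness give an increasing Lipschitzian path $\gamma$ in $M(\alpha)$ from $u_-$ to $u_+$. Then, $(u,\tau)\to u\wedge\gamma(\tau)$ contracts $M(\alpha)$.

Now, put $v=(1-t)\psi(u_0)+t\psi(u_1)$ and $r_0=(1-t)J(u_0)+tJ(u_1)$. Let $S$ be the convex hull of a finite subset of $Y$. All the sets $M(\alpha)$, $\alpha\in S$, lie in one sublevel set $K_0$ of $J$. The multifunction $T(\alpha)=\{\alpha\}\times M(\alpha)$ has closed graph, so it is upper semicontinuous from $S$ into $K=S\times K_0$. Let $r(\alpha,u)$ be the unique maximum point on $S$ of
$$\beta\to\int_\Omega\beta(\psi(u)-v)dx-\|\beta-\alpha\|^2_{L^2}\ .$$
The function $r$ is continuous. Theorem 2.A gives $\alpha\in S$ and $u\in M(\alpha)$ with $r(\alpha,u)=\alpha$. Consequently, for all $\beta\in S$,
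$$J(u)+\int_\Omega\beta(\psi(u)-v)dx\le J(u)+\int_\Omega\alpha(\psi(u)-v)dx\le r_0\ .$$
The last inequality holds because $J_\alpha(u)\le(1-t)J_\alpha(u_0)+tJ_\alpha(u_1)$.

By compactness, a single $u\in X$ satisfies $J(u)+\int_\Omega\beta(\psi(u)-v)dx\le r_0$ for all $\beta\in Y$. Since $Y$ is weakly\* dense, this forces $\psi(u)=v$, and (2.2) follows. △

PROPOSITION 2.5. - *Let $\varphi\in\mathcal L_1(p,q)$, with $q<p$. If the conclusion of Proposition 2.4 holds, then $\psi$ is affine.*

PROOF. Assume that $\psi$ is increasing and let $\chi=\psi^{-1}$, defined on the open interval $I=\psi(\mathbf R)$. Fix $v_0,v_0',v_1,v_1'\in I$. For $i=0,1$, let $U_i$ be even, $2$-periodic and affine on $[0,1]$, with $U_i(0)=\chi(v_i)$ and $U_i(1)=\chi(v_i')$. Put $U_t=\chi((1-t)\psi(U_0)+t\psi(U_1))$.

We apply (2.2) to the functions $U_i(kx_1+\tau)$, with $k\geq 1$. In particular, $U_t\in W^{1,p}_{\rm loc}(\mathbf R)$. For $U=U_0,U_1,U_t$, we have
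$$\int_{-1}^1J(U(kx_1+\tau))d\tau=\int_0^1H(kU'(y))dy+O(k^q)\ ,$$
where $H(s)=\int_\Omega(\varphi(x,0,se_1)+\varphi(x,0,-se_1))dx$. Put
$$A_T(s)=\frac1{\log T}\int_1^TH(ks)k^{-p-1}dk\ .$$
Then, $|A_T(s)|\le C(1+|s|^p)$, and $A_T(s)-|s|^pA_T(1)\to0$ as $T\to+\infty$. Along a suitable sequence, $A_T(1)$ has a positive limit. Averaging (2.2) in this way, we obtain
$$\int_0^1|U_t'|^p\le(1-t)\int_0^1|U_0'|^p+t\int_0^1|U_1'|^p\ .$$
With $v_t=(1-t)v_0+tv_1$ and $v_t'=(1-t)v_0'+tv_1'$, Jensen's inequality gives
$$|\chi(v_t')-\chi(v_t)|^p\le(1-t)|\chi(v_0')-\chi(v_0)|^p+t|\chi(v_1')-\chi(v_1)|^p\ .\tag{2.3}$$

Let $D\subseteq I$ be the set, of full measure, where $\chi$ is differentiable. Taking $v_0,v_1\in D$ and $v_i'=v_i+\delta$, we see that the Dini derivatives of $\chi$ are bounded between $v_0$ and $v_1$. So, $\chi$ is locally Lipschitzian. Also, $\chi'>0$ on $D$: if $\chi'(v_0)=0$, the choice $v_1'=v_1$ would give $\chi'=0$ between $v_0$ and $v_1$.

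Put $\Gamma=(\chi')^{-p/(p-1)}$. Take $v_i'=v_i+\delta\Gamma(v_i)$ in (2.3) and let $\delta\to0$. We get
$$\Gamma(v_t)\ge(1-t)\Gamma(v_0)+t\Gamma(v_1)\qquad\text{whenever }v_0,v_t,v_1\in D\ .$$
If $I$ had a finite endpoint $e$, this would give $\Gamma(v)\ge C^{-1}|v-e|$ near $e$. Then $\chi'$ would be integrable near $e$, which contradicts $\chi(I)=\mathbf R$. Hence, $I=\mathbf R$. Letting $v_1\to\pm\infty$, we get $\Gamma(v)\ge\Gamma(v_0)$ for all $v,v_0\in D$. So, $\chi'$ is a.e. constant. △

Our examples will be built with the following fact. We denote by $\mathrm{Id}$ the squared Euclidean norm.

PROPOSITION 2.6. - *Let $\varphi_1$ be a smooth function on a Euclidean space, with positive definite Hessian. Let $z_i$ be finitely many distinct points and $S_i$ non-negative quadratic forms. Then, there is $c_0>0$ such that, for each small $\tau>0$, some smooth $\varphi_\tau$ coincides with $\varphi_1$ outside the balls $B(z_i,\tau)$ and satisfies*
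$$\varphi_\tau''\ge c_0S_i\ \text{ on }B(z_i,\tau)\ ,\qquad\varphi_\tau''(z_i)=S_i+\tau\,\mathrm{Id}\ .$$

PROOF. Let $\chi_0:\mathbf R\to[0,1]$ be smooth, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,+\infty[$. For $\delta<\tau$, put $\chi(z)=\chi_0(\log|z|/\log\delta)$, with $\chi(0)=1$, and
$$\varphi_\tau(z)=\varphi_1(z)+\frac12\sum_i\chi(z-z_i)\left(S_i+\tau\,\mathrm{Id}-\varphi_1''(z_i)\right)[z-z_i]\ .$$
We have $|z||\nabla\chi|+|z|^2|D^2\chi|\le C/|\log\delta|$. So, on $B(z_i,\delta)$,
$$\varphi_\tau''=(1-\chi)\varphi_1''(z_i)+\chi(S_i+\tau\,\mathrm{Id})+o(1)\qquad\text{as }\delta\to0\ .$$
Choose $c_0\in]0,1]$, independent of $\tau<1$, so that $\varphi_1''\ge c_0(S_i+\mathrm{Id})$ on each $B(z_i,1)$. Then, take $\delta$ so small that the error is less than $c_0\tau$. △

## 3. Proof and corollaries of Theorem 1.1

We write $h=h_\varphi$. Each of (a) and (c) makes $J$ convex on the Lipschitzian functions, and so implies (b) by Proposition 2.3.

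*(b) implies (a).* First, (H) holds for every bounded $w\in W^{1,p}(\Omega)$. To see this, approximate $w$ by uniformly bounded smooth functions and apply Fatou's lemma. This is allowed because $h$ is upper semicontinuous and $h(x,s,\zeta)\le C(1+|\zeta|^p)$ for bounded $s$.

Let $J(u_0),J(u_1)<+\infty$. Put $u=(u_0+u_1)/2$, $w=(u_1-u_0)/2$ and
$$D(x)=\varphi(x,u_0,\nabla u_0)+\varphi(x,u_1,\nabla u_1)-2\varphi(x,u,\nabla u)\ .$$
Then, $D^+\in L^1(\Omega)$ and $D\ge h(x,w,\nabla w)$. Applying (H) to the truncation of $w$ at $\pm k$, we get
$$0\le\int_{\{|w|<k\}}D\,dx+\int_{\{|w|\ge k\}}h(x,1,0)^+w^2dx\ .$$
By the definition of $h$,
$$\tfrac14\xi^2h(x,1,0)\le\varphi(x,\xi,\eta)+\varphi(x,0,\eta)+2d\ .$$
Hence, $h(\cdot,1,0)^+u_i^2$ is integrable for $i=0,1$, and so is $h(\cdot,1,0)^+w^2$. Letting $k\to\infty$, we obtain $\int_\Omega D\,dx\ge0$. Thus, $J$ is midpoint convex. It is lower semicontinuous by Fatou's lemma, so it is convex.

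*(b) implies (c).* Let $2\kappa(x,\cdot)$ be the convex envelope of $h(x,1,\cdot)$. Let $P$ be the convex set of all Lipschitzian functions on $\Omega$ with positive infimum. The function $h$ is admissible, with $k=1$. By Proposition 2.1, homogeneity and the choice $w=\sqrt\rho$, we have
$$\int_\Omega\rho\,\kappa\Big(x,\frac{\nabla\rho}{2\rho}\Big)dx\ge0\qquad\text{for all }\rho\in P\ .\tag{3.1}$$
In particular, $\kappa(x,\cdot)$ is finite for a.e. $x$. For $b\in L^2(\Omega,\mathbf R^n)$, put
$$a_b(x)=\sup_{\zeta\in\mathbf R^n}\left(-2b(x)\cdot\zeta-\kappa(x,\zeta)\right),\qquad\Lambda(b,\rho)=\int_\Omega(b\cdot\nabla\rho+a_b\rho)dx\ .$$
Since $\kappa\le C(1+|\zeta|^2)$, we have $a_b\ge|b|^2/C-C$. So, on the convex set $\{b:a_b\in L^1(\Omega)\}$, the function $\Lambda(\cdot,\rho)$ is convex and has weakly compact sublevel sets.

Fix $\rho\in P$ and put $\zeta=\nabla\rho/(2\rho)$. By (3.1), $\kappa(\cdot,\zeta(\cdot))$ is integrable. Choose a measurable $b$ with $-2b(x)\in\partial\kappa(x,\zeta(x))$ ([15]). Then, $a_b=-2b\cdot\zeta-\kappa(x,\zeta)$. Together with the lower bound for $a_b$, this gives $b\in L^2$ and $a_b\in L^1$. Moreover, $\Lambda(b,\rho)\le0$ by (3.1).

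By Theorem 2.B, one field $b$ satisfies $\Lambda(b,\rho)\le0$ for all $\rho\in P$. Put $a=a_b$. The linear functional $-\Lambda(b,\cdot)$ is positive, so there is a finite measure $\mu\ge0$ on $\overline\Omega$ such that
$$\int_\Omega(b\cdot\nabla\rho+a\rho)dx+\int_{\overline\Omega}\rho\,d\mu=0$$
for all Lipschitzian $\rho$. The choice $\rho=u^2$ gives the identity in (c).

Finally, by the definition of $a$, we have $h(x,s,\zeta)+4s\,b(x)\cdot\zeta+2a(x)s^2\ge0$ for $s\ne0$. So, the second differences of $\tilde\varphi(x,\cdot,\cdot)$ are non-negative in all such directions. By continuity, this function is convex. △

Two special cases are worth stating.

COROLLARY 3.1. - *Let $\varphi=H(x,\eta)+F(x,\xi)$ lie in $\mathcal L_1(p,0)$ and be $C^2$ in $(\xi,\eta)$. Assume that $n=1$ or $p<4$. Then, $J$ is convex if and only if, for every Lipschitzian $w$,*
$$\int_\Omega\Big(\inf_\eta H''(x,\eta)[\nabla w]+w^2\inf_\xi F_{\xi\xi}(x,\xi)\Big)dx\ge0\ .$$

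This is the equivalence of (a) and (b) for such integrands.

COROLLARY 3.2. - *Assume (1.1) and let $\varphi\in\mathcal L_1(p,q)$ be independent of $x$ and even in $\eta$. Then, $J$ is convex if and only if $\varphi$ is convex.*

PROOF. Assume (c). Taking $u=1$, we see that the mean $\bar a$ of $a$ is non-positive. Averaging $\tilde\varphi(x,\xi,\eta)+\tilde\varphi(x,\xi,-\eta)$ over $x$, we see that $\varphi+\bar a\xi^2$ is convex. Hence, so is $\varphi$. The converse is clear. △

REMARK 3.1. - The exponent $4$ already appears for the $(2,p)$-Laplacian. Let $n\ge2$, $p>2$ and
$$\varphi=\tfrac12|\eta|^2+\tfrac1p|\eta|^p+\tfrac1{12}(\xi-x_1)^4+\tfrac12(x_2-\lambda)\xi^2\ .$$
Let $\lambda_1$ be the first Neumann eigenvalue of $-\Delta+x_2$, with normalized eigenfunction $\bar w>0$. For $p<4$, Corollary 3.1 says that $J$ is convex exactly when $\lambda\le\lambda_1$. For $p\ge4$, it is convex for some $\lambda>\lambda_1$.

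Indeed, otherwise there are smooth $u_k,w_k$, with $\|w_k\|_{L^2}=1$, such that
$$\int_\Omega\left(|\nabla w_k|^2+x_2w_k^2+|\nabla u_k|^{p-2}|\nabla w_k|^2+(u_k-x_1)^2w_k^2\right)dx\to\lambda_1\ .$$
Up to signs, $w_k\to\bar w$ in $W^{1,2}(\Omega)$. Also, $u_k\to x_1$ in measure and, since $p\geq4$, $|\nabla u_k||\nabla w_k|\to0$ in $L^2$. Let $\bar u_k$ be the truncation of $u_k$ at $\pm\sup_\Omega|x_1|$. The Jacobians $\partial_1(\bar u_k\partial_2w_k)-\partial_2(\bar u_k\partial_1w_k)$ tend both to $0$ and to $\partial_2\bar w$ as distributions. So, $\partial_2\bar w=0$. Differentiating the eigenvalue equation in $x_2$, we get $\bar w=0$, a contradiction.

## 4. Proof of Theorem 1.2

Assume that (A) fails. By Propositions 2.4 and 2.5, $\psi$ is affine. Then, (2.2) says that $J$ is convex, and (H) follows from Theorem 1.1.

Conversely, if (B) holds, Theorem 1.1 shows that every $J_\alpha$ is convex. So, its global minima form a convex set and (A) fails. △

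Propositions 2.4 and 2.5 do not need (1.1). They give the following form of Theorem 4.1 of [13], for all $p>1$, in which the assumption that $F-G$ is not quasi-convex is replaced by a weaker one.

THEOREM 4.1. - *Let $f,g:\mathbf R\to\mathbf R$ be continuous, with subcritical growth if $p\le n$, and let $F,G$ be their primitives vanishing at $0$. Assume that $G$ is strictly monotone and that $F(\xi)/(|G(\xi)|+1)\to+\infty$ as $|\xi|\to+\infty$. Let $\beta\in L^\infty(\Omega)$, with $\inf_\Omega\beta>0$, and consider the problem*
$$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\alpha(x)g(u)-\beta(x)f(u)\ \text{ in }\Omega\ ,\qquad\frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega\ .$$
*If $g$ is constant and $f$ is non-decreasing, the weak solutions form a convex set for every $\alpha\in L^\infty(\Omega)$. In every other case, each convex and weakly\* dense set $Y\subseteq L^\infty(\Omega)$ contains some $\alpha$ for which there are at least three weak solutions.*

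PROOF. Take $\varphi=|\eta|^p/p+\beta(x)F(\xi)$ and $\psi=-G$. In the first case, $J_\alpha$ is convex. In the other cases, either $\psi$ is not affine, or it is affine and $J$ is not convex on the constants. So, (A) holds by Propositions 2.4 and 2.5. The functional $J_\alpha$ is $C^1$ and, being coercive with subcritical lower-order terms, satisfies the Palais–Smale condition. Hence, its two global minima yield a third critical point ([12], Corollary 1). △

## 5. Proofs of Theorems 1.3 and 1.4

The examples rest on the incompatibility of matrices which are not rank-one connected ([3], [11]). We put $Z(t)=\operatorname{dist}(t,2\mathbf Z)$.

PROOF OF THEOREM 1.3. The classes $\mathcal L_1(p,q)$ increase with $q$, so two cases suffice.

- *Case I: $q<1$ and $p+q\ge4$.* Put $\varphi_1=(\langle\eta\rangle^{p-q}+\xi^2)^{p/(p-q)}$.
- *Case II: $q=1$.* Put $\varphi_1=\langle\eta\rangle^p+\xi^2\langle\eta\rangle+L\cosh\xi$, with $L$ large.

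In both cases, $\varphi_1\in\mathcal L_1(p,q)$, $\varphi_1\ge\xi^2$ and
$$\varphi_1''(\xi,\eta)[s,\zeta]\ge c_1\left(\langle\eta\rangle^{p-2}|\zeta|^2+\langle\eta\rangle^qs^2\right)\tag{5.1}$$
for some $c_1>0$. In Case I, this follows from the chain rule. In Case II, the mixed term is at most $4|\xi||s||\zeta|$ in absolute value. It is absorbed for large $L$, because
$$\langle\eta\rangle^{p-2}(2\langle\eta\rangle+L\cosh\xi)\ge(L\cosh\xi)^{\min\{1,p-1\}}\ .$$

Apply Proposition 2.6 with $z_\pm=(0,\pm e_1)$ and $S_\pm[s,\zeta]=|\zeta\mp se_2|^2$. The functions $\varphi_\tau$ constructed there are convex and even in $\eta$. We claim that there is $\epsilon\in]0,\frac12]$ such that, for all small $\tau$ and all $u,w\in C^\infty(\overline\Omega)$,
$$\int_\Omega\varphi_\tau''(u,\nabla u)[w,\nabla w]\,dx\ge2\epsilon\int_\Omega w^2dx\ .\tag{5.2}$$

Otherwise, the left-hand side tends to $0$ along a sequence $(\tau_k,u_k,w_k)$ with $\tau_k\to0$ and $\|w_k\|_{L^2}=1$. Let $s_k=\pm1$ where $(u_k,\nabla u_k)\in B(z_\pm,\tau_k)$, and $s_k=0$ on the remaining set $R_k$. Put $\rho_k=w_k^2$ and $f_k=s_k\rho_k$. By (5.1) and the inequality between arithmetic and geometric means,
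$$\int_{R_k}\left(\langle\nabla u_k\rangle^{(p+q-2)/2}|\nabla\rho_k|+\langle\nabla u_k\rangle^q\rho_k\right)dx\to0\ .\tag{5.3}$$
Moreover, $\nabla w_k-s_kw_ke_2\to0$ in $L^2(\Omega\setminus R_k)$. Therefore,
$$\nabla\rho_k-2f_ke_2\to0\quad\text{and}\quad\rho_k-|f_k|\to0\quad\text{in }L^1(\Omega)\ .$$
So, $\rho_k$ is bounded in $W^{1,1}(\Omega)$. Up to a subsequence, $\rho_k\to\rho$ in $L^1(\Omega)$, with $\int_\Omega\rho\,dx=1$. Let $\bar u_k$ be the truncation of $u_k$ at $\pm\tau_k$. Outside $R_k$, we have $|\nabla\bar u_k-s_ke_1|\le\tau_k$.

In Case I, consider
$$\partial_1\bar u_k\,\partial_2\rho_k-\partial_2\bar u_k\,\partial_1\rho_k=\partial_1(\bar u_k\partial_2\rho_k)-\partial_2(\bar u_k\partial_1\rho_k)\ .$$
By (5.3) and $p+q\geq 4$, the left-hand side tends to $2\rho$ in $L^1$. The right-hand side tends to $0$ as a distribution. This is a contradiction.

In Case II, put $v_k=\bar u_k\rho_k$. Then, $v_k\to0$ and, by (5.3), $\nabla v_k-f_ke_1\to0$ in $L^1$. So, the fields
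$$E_k=\nabla v_k-\tfrac12(\partial_2\rho_k\,e_1-\partial_1\rho_k\,e_2)$$
tend to $0$ in $L^1$, and $\Delta v_k=\operatorname{div}E_k$. Let $V_k$ be the Newtonian potential solving $\Delta V_k=\operatorname{div}(E_k1_\Omega)$. Then, $V_k\to0$ in $L^1(\Omega)$. Also, $\nabla V_k\to0$ in measure, by the weak $(1,1)$ estimate for singular integrals ([16], Chapter II). The functions $v_k-V_k$ are harmonic and tend to $0$ in $L^1(\Omega)$, so their gradients tend to $0$ locally uniformly. Hence, $f_k\to0$ in measure and $\rho=0$, again a contradiction. This proves (5.2).

Fix a small $\tau<\epsilon/2$ and put $\varphi=\varphi_\tau-\epsilon\xi^2/2$. By (5.2), the functional of $\varphi_\tau-\epsilon\xi^2$ is convex on $C^\infty(\overline\Omega)$. This integrand lies between $\varphi_1/2-C$ and $\varphi_1+C$, and $\varphi_1(\pm k,0)\le\varphi_1(\xi,\eta)$ for $|\xi|\ge k$. So, truncation and smoothing approximate every function of finite energy, both in norm and in energy. By lower semicontinuity, that functional is convex on $W^{1,p}(\Omega)$. Hence, $J$ is strictly convex on its domain.

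On the other hand, $\varphi''(z_\pm)[1,\pm e_2]=2\tau-\epsilon<0$. So, $\varphi$ is not convex, and (H) fails for $w=1+Z(Nx_2)/N$ with $N$ large. This proves (i).

Assume that $J$ has a representation as in (ii). Take $\omega\in C_0^\infty(\mathbf R^n)$ with integral $1$ and put
$$\Theta(y,\xi,\eta)=\int_{\overline\Omega}\omega(y-x)\tilde\varphi(x,\xi,\eta)d\sigma(x)-\varphi(\xi,\eta)\int_\Omega\omega(y-x)dx\ .$$
This function is continuous and compactly supported in $y$. Averaging the representation over the translates of $u$, we get $\int_{\mathbf R^n}\Theta(y,u,\nabla u)dy=0$ for all $u\in C^1(\mathbf R^n)$. By approximation, the same holds for Lipschitzian $u$. Take $u(y)=\xi+Z(N\eta\cdot y)/N$ and let $N\to\infty$. Since $\varphi$ is even in $\eta$, we obtain
$$2|\Omega|\,\varphi(\xi,\eta)=\int_{\overline\Omega}\left(\tilde\varphi(x,\xi,\eta)+\tilde\varphi(x,\xi,-\eta)\right)d\sigma\ .$$
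Then $\varphi$ would be convex, contradicting (i). △

PROOF OF THEOREM 1.4. The inequality (H) always gives midpoint convexity, hence convexity, on the Lipschitzian maps. Under (1.3), the converse is Proposition 2.3. If (1.3) fails, one of the three cases below occurs. Superscripts denote components and rows, and $e^1$ is the first basis vector of $\mathbf R^m$.

*The case $q\ge1$.* Take a non-zero $\theta\in C_0^\infty(\Omega)$ and put
$$\varphi=\langle\eta\rangle^p+|\xi|^2+\partial_1\theta(x)\sin\xi^1+\theta(x)\,\eta^1_1\cos\xi^1\ .$$
The last two terms contribute nothing to $J$, which is therefore convex. But $h_\varphi(x,e^1,0)=-\infty$ where $\theta\neq0$.

*The case $n\ge2$, $p+q\ge4$.* Use the integrand of Theorem 1.3 for the first component and add $\sum_{j\ge2}|\eta^j|^p$.

*The case $m\ge2$, $n\ge3$, $p\ge3$.* Let $\varphi_1=\langle\eta\rangle^p+|\xi|^2\in\mathcal L_m(p,0)$. For $i=(i_2,i_3)\in\{-1,1\}^2$, define two matrices whose other rows vanish:

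- $\eta_i$ has first row $\frac12i_2i_3(3+i_2)e_1$;
- $M_i$ has first two rows $i_2e_2$ and $i_3e_3$.

Apply Proposition 2.6 at the four distinct points $z_i=(0,\eta_i)$, with
$$S_i[s,\zeta]=|s-s^1e^1|^2+|\zeta-s^1M_i|^2\ .$$
We show that (5.2) holds again. Otherwise, take a sequence as before, and let $R_k$ be the set where $(u_k,\nabla u_k)$ lies in none of the four balls. Since $p\geq3$,
$$\int_{R_k}\left(\langle\nabla u_k\rangle|\nabla w_k|^2+|w_k|^2\right)dx\to0\ .$$
On the set corresponding to the $i$-th ball, $S_i[w_k,\nabla w_k]\to0$ in $L^1$. So, $w_k$ is bounded in $W^{1,2}$. Up to a subsequence, $w_k^1\to w^1$ in $L^2$, with $\|w^1\|_{L^2}=1$.

Let $\bar u_k$ be the truncation of $u_k^1$ at $\pm\tau_k$. The Jacobian of $(\bar u_k,w_k^1,w_k^2)$ with respect to $(x_1,x_2,x_3)$ is at least $(w_k^1)^2$, up to an error tending to $0$ in $L^1$. But it is the divergence of $\bar u_k$ times a field bounded in $L^1$, so it tends to $0$ as a distribution. This contradiction proves (5.2).

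For small $\tau<\epsilon/3$, put $\varphi=\varphi_\tau-\epsilon|\xi|^2/2$. Its functional is convex on the smooth maps, hence on the Lipschitzian ones. Since $\varphi''(z_i)[e^1,M_i]=3\tau-\epsilon<0$, the inequality (H) fails for
$$w=\left(1+Z(Nx_2)/N,\ Z(Nx_3)/N,\ 0,\dots,0\right)$$
with $N$ large. △
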